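# The optimal learning curve of next-token prediction on a hierarchical language

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well can any method predict the next token of a hierarchical language from a given amount of text? We answer this question for the Random Hierarchy Model (RHM) with vocabulary size $v$, branching factor $s$, $m$ rules per symbol and a constant fraction $f=m/v^{s-1}$ of allowed tuples. Cagnetta and Wyart predicted that the loss of a deep network falls in steps, the $\ell$-th near $vm^{2\ell-1}$ sentences, which add up to a power law with exponent $\log(1/f)/(2\log m)$. We prove that the Bayes-optimal loss is also a staircase, and we compute its plateaus exactly. Every step after the first is a sharp transition. The $\ell$-th occurs when the data contain $(1+o(1))\,vm\log v/\log(1/f)$ subtrees of height $\ell$. As a result, the optimal scaling exponent is $\log(1/f)/\log s+O(1/v)$, and a polynomial-time learner attains it. Every learner is limited to an effective context window, but the optimal window grows linearly with the number of tokens, however fast correlations decay.

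## 1 Introduction

Debates on language acquisition often turn on how much a finite corpus reveals about the grammar behind it. Language models give this question a quantitative form, because their test loss decreases as a power of the amount of training text [1]. The exponent could reflect a limit set by the data, or only a limit of the learning method. To tell the two apart, one needs the learning curve of the best possible learner.

The RHM [2] is a natural place to look for this curve. Cagnetta and Wyart [3] argued that a network trained on it learns one level of the grammar at a time, as the correlations with more distant tokens rise above the sampling noise. Their heuristic argument, supported by experiments, gives sample complexities, upper bounds on the loss plateaus and a scaling law. Later works lowered the sample complexities by using stronger correlations [4, 5]. We know of no matching lower bound for any step. Here we determine the optimal curve, with proofs of both bounds.

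### 1.1 Our contributions

- We express the plateaus exactly through a Markov chain on the number of compatible tokens, and find the height of every step up to constant factors (Proposition 1).
- We locate every step after the first, including its leading constant (Theorem 3). The error is small compared with the height of the step, even when that height is superpolynomially small in $v$.
- We deduce the optimal scaling law (Corollary 4), and show that its exponent is achieved in polynomial time (Proposition 5). It exceeds the exponent of [3] by the factor $2\log m/\log s$, which diverges with $v$.
- We prove, for the RHM and for all learners, a version of the effective context window conjecture of [3], and we find the size of the window (Section 5).

### 1.2 Additional related works

The closest rigorous result is due to Korchinski, Favero and Wyart [5]. Under balance, separation and clustering assumptions, they recover all levels below the root from $\widetilde O(vm^3)$ sentences. Weight sharing was shown in [4] to double the predicted exponent of [3]. For natural text, [6] proposes the exponent $\gamma/(2\beta)$, where $\gamma$ and $\beta$ describe the decay of the conditional entropy and of the correlations. Other works treat supervised learning by gradient descent [7], trees of varying shape [8] and a related broadcast model [9].

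Our proofs adapt several known ideas. Bounding prediction error by information gain is classical [10]. Niles-Weed and Zadik [11] showed that recovery at the counting threshold implies that nothing is learnt below it, in the spirit of the area theorem [12]. Their theorem concerns independent samples, whereas our subtrees are coupled by the unknown upper levels. We count consistent partitions with a first moment, as is done for block models [13]. We pass from an average position to a given one by symmetry, as in [14]. Lemma 2 is a strong data-processing inequality of erasure type [15], and the learner of Proposition 5 uses substitutability [16].

## 2 Notation and setup

Logarithms are natural, and $H$, $I$ and $\mathrm{KL}$ denote entropy, mutual information and relative entropy. We write $[v]=\{1,\dots,v\}$.

### 2.1 The generative model

For each level $k=1,\dots,L$, the rules form a uniformly random injection $r_k:[v]\times[m]\to[v]^s$, independently across levels. To generate a sentence, draw a uniform root symbol at level $L$. Each level-$k$ node with symbol $\mu$ then draws a uniform $j\in[m]$ and gives its children the symbols $r_k(\mu,j)$. The $d=s^L$ leaves are the tokens.

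Let $R_k$ be the image of $r_k$. The *parent map* $g_k$ sends $r_k(\mu,j)$ to $\mu$, and every tuple outside $R_k$ to $\bot$. We write $[g_k]$ for the induced partition of $R_k$, with the labels forgotten. A string of $s^k$ tokens *parses* if applying $g_1,\dots,g_k$ tuple by tuple never gives $\bot$. Set

$$n=vm,\qquad f=\frac{n}{v^s},\qquad b=\log\frac1f,\qquad N_*=\frac{n\log v}{b},$$

$$\lambda=\frac{m(v-1)}{v^s-1}\in[f/2,f],\qquad \theta_k=\min\{1,v\lambda^k\}.$$

**Standing assumptions.** We fix $s\ge2$ and $f_0\in(0,1/2)$. We assume that $f_0\le f\le1-f_0$, that $L\le v^{1/4}$ and that $v$ is large enough. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $s$ and $f_0$.

### 2.2 The task

As in [3], the learner receives $P\ge0$ training sentences and the first $d-1$ tokens of a test sentence. It outputs a distribution for the last token $X_d$. It knows $s,L,v,m$, but not the rules.

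View the $P+1$ sentences as an ordered forest, with the test sentence last. The forest has $D=(P+1)d$ tokens and

$$N_k=(P+1)s^{L-k}$$

nodes at level $k$. Let $h_k$ be the symbol of the last level-$k$ node, and $z_k$ the symbols of its $s-1$ siblings. Let $\mathcal O_k$ list all level-$k$ symbols except $h_k$. The learner sees $\mathcal O_0$. Averaged over grammars and data, the smallest test cross-entropy of any learner is therefore

$$\mathcal L^*(P)=H(X_d\mid\mathcal O_0).$$

## 3 Compatible tokens and loss plateaus

Let $W_k$ consist of $g_1,\dots,g_k$ and the *window* of the last $s^k-1$ context tokens. Define

$$\mathcal E_k=H(X_d\mid W_k).$$

This is the loss of an oracle that is given the first $k$ levels of the grammar and reads only the window. In particular, $\mathcal E_L$ is the loss when the grammar is known, and $\mathcal L^*\ge\mathcal E_L$.

**Heights of the steps.** Let $Q_k$ count the tokens that complete the window to a string that parses.

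**Proposition 1.** *We have $\mathcal E_k=\mathbb E\log Q_k$. The variable $Q_k$ has the law of the $k$-th state of the Markov chain that starts at $v$ and moves from $q$ to $1+J$. Here $J$ is the number of marked items among $v-1$ drawn without replacement from $v^s-1$ items, of which $mq-1$ are marked. Moreover, for $0\le k<L$,*

$$c\,\theta_k\le\mathcal E_k-\mathcal E_{k+1}\le b\,\theta_k .$$

The means of this chain obey the recursion found in [3], so Jensen's inequality returns the bound given there.

**Information from above is damped.** Call a random variable *above level $k$* if it is a function of $r_{k+1},\dots,r_L$ and of the symbols at levels $k$ and higher. Such a variable helps only if the window leaves $h_k$ undetermined, which is rare for large $k$.

**Lemma 2.** *If $Z$ and $Z'$ are above level $k$, then*

$$I(X_d;Z\mid Z',W_k)\le\theta_k\,I(h_k;Z\mid Z').$$

Both statements are proved in Appendix A.

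## 4 Optimal learning of the Random Hierarchy Model

### 4.1 The sequence of steps and their sample complexities

A counting argument suggests where the steps lie. Step $\ell$ requires the partition of the $n$ tuples of $R_{\ell-1}$ into $v$ classes, which has entropy close to $n\log v$. A wrong partition passes the test posed by one level-$\ell$ node with probability about $f$, so each such node supplies $b$ nats. The two quantities balance at $N_\ell=N_*$. Our main result shows that this count is exact at every level, and that nothing is gained before the balance is reached.

**Theorem 3.** *Let $(\log v)^{-1/3}\le\epsilon\le1/2$ and $\varrho=C/(\epsilon(\log v)^{1/3})$. For all $P\ge0$ and $1\le\ell\le L$:*

*(a) If $N_\ell\ge(1+\epsilon)N_*$, then $\mathcal L^*(P)\le\mathcal E_\ell+\varrho\,\theta_\ell$.*

*(b) If $\ell<L$ and $N_{\ell+1}\le(1-\epsilon)N_*$, then $\mathcal L^*(P)\ge\mathcal E_\ell-\varrho\,\theta_\ell$.*

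*In addition, $\mathcal L^*(P)\le\mathcal E_1+Cn/N_1$ for all $P$.*

By Proposition 1, the errors are $o(1)$ times the adjacent steps whenever $\epsilon\gg(\log v)^{-1/3}$. Hence, for $2\le\ell\le L$, the loss falls from $\mathcal E_{\ell-1}$ to $\mathcal E_\ell$ within a vanishing relative distance of

$$P^*_\ell+1=s^{\ell-L}\,\frac{vm\log v}{\log(1/f)}. \tag{1}$$

If the right-hand side is at most $1-\epsilon$, the step has already occurred at $P=0$. Appendices B and C prepare the proof, and Appendices D and E prove (a) and (b).

### 4.2 The scaling law

Consecutive thresholds differ by a factor $s$, and deep steps shrink by a factor $\lambda$. This gives the exponent

$$\gamma=\frac{\log(1/\lambda)}{\log s}=\frac{\log(1/f)}{\log s}+O(1/v).$$

**Corollary 4.** *If $D\ge v^{1/\gamma}N_*$ and $P+1<N_*/s$, then*

$$\mathcal L^*(P)-\mathcal E_L\asymp v\,(D/N_*)^{-\gamma}.$$

*Proof.* Let $\ell=\lfloor\log_s(D/N_*)\rfloor$, so that $2\le\ell\le L-2$. Then $N_{\ell-1}\ge2N_*$ and $N_{\ell+2}\le N_*/2$. Theorem 3 with $\epsilon=1/2$ gives

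$$\mathcal E_{\ell+1}-o(\theta_\ell)\le\mathcal L^*\le\mathcal E_{\ell-1}+o(\theta_\ell).$$

By Proposition 1, $\mathcal E_{\ell+1}-\mathcal E_L\ge c\theta_{\ell+1}$ and $\mathcal E_{\ell-1}-\mathcal E_L\le Cv\lambda^\ell$. Finally, $v\lambda^\ell\asymp v(D/N_*)^{-\gamma}\le1$. ∎

When $L\ge C\log v$, the first hypothesis always holds. The power law then extends from $P=0$ until only a bounded number of steps remain.

**An efficient learner.** Theorem 3 places no limit on computation. The exponent, however, needs only polynomial time.

**Proposition 5.** *Let $\widetilde N=C_1(L+\log v)\,vm^{s+1}$, with $C_1$ a large constant. If $2\le\ell\le L$ and $N_\ell\ge\widetilde N$, then a learner running in time polynomial in $D$ and $v$ has expected loss at most $\mathcal E_\ell+3\theta_\ell/v$. In particular, if $D\ge s^2\widetilde N$ and $P+1\le\widetilde N$, its loss exceeds $\mathcal E_L$ by at most $Cv(D/\widetilde N)^{-\gamma}$.*

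The proof is in Appendix F. We have not optimised $\widetilde N$, which for $s\ge3$ is larger than the sample size of [5].

### 4.3 Comparison with earlier predictions

Token correlations decay with distance with the exponent $\beta=\log m/\log s$ [3]. In this notation the results compare as follows.

| Learner | Sentences for step $\ell\ge2$ | Exponent | Status |
|---|---|---|---|
| Token correlations [3] | $vm^{2\ell-1}/(1-f)$ | $\gamma/(2\beta)$ | heuristic, with experiments |
| Weight sharing [4] | $vm^{\ell+1}/(1-f)$ | $\gamma/\beta$ | heuristic, with experiments |
| Latent clustering [5] | $\widetilde O(vm^3)$ | not derived | upper bound |
| Optimal (this work) | $(1+o(1))\,s^{\ell-L}vm\log v/\log(1/f)$ | $\gamma$ | upper and lower bounds |

The first two rows describe particular networks trained on the last token, so our results do not conflict with their experiments. They show that the slow scaling of those networks is not forced by the data or by the need for polynomial time.

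## 5 The effective context window

It is conjectured in [3] that a finite training set confines a language model to an effective context window, whose size is estimated there as $P^{1/(2\beta)}$. Theorem 3(b) proves such a confinement on the RHM for every learner. Below the threshold of step $\ell+1$, no method does appreciably better than the oracle that reads $s^\ell-1$ tokens. Theorem 3(a) shows that this oracle is matched once step $\ell$ is passed. The optimal window thus has size

$$t^*\asymp\frac{D\log(1/f)}{vm\log v},$$

as long as this quantity lies between $s$ and $d$. It is linear in the number of tokens for every $\beta$.

The case $P=0$ is included. From the test context alone, an optimal learner climbs all but the last $\log_sN_*+O(1)$ steps.

## 6 Conclusions

The optimal learning curve of the RHM is a staircase. Its plateaus are set by the number of compatible tokens, and its thresholds by the entropy of one level of the grammar. The resulting scaling exponent equals the exponent $\gamma$ with which the conditional entropy decays in the context length. The factor $2\beta$ in the law $\gamma/(2\beta)$ is therefore, in this model, a cost of the learning method.

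**Limitations.** We assume constant rule density and $L\le v^{1/4}$, and we average the loss over grammars. Our error terms vanish only logarithmically in $v$. We do not compute the shape of the first step. We do not know whether the thresholds (1), as opposed to the exponent, can be reached in polynomial time. We make no claim about gradient descent.

## References

[1] J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.

[2] F. Cagnetta, L. Petrini, U. Tomasini, A. Favero, M. Wyart. How deep neural networks learn compositional data: the Random Hierarchy Model. *Phys. Rev. X* 14, 2024.

[3] F. Cagnetta, M. Wyart. Towards a theory of how the structure of language is acquired by deep neural networks. *NeurIPS*, 2024.

[4] F. Cagnetta, A. Favero, A. Sclocchi, M. Wyart. Scaling laws and representation learning in simple hierarchical languages: transformers vs. convolutional architectures. arXiv:2505.07070, 2025.

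[5] D. Korchinski, A. Favero, M. Wyart. Learn from your own latents and not from tokens: a sample-complexity theory. arXiv:2605.27734, 2026.

[6] F. Cagnetta, A. Raventós, S. Ganguli, M. Wyart. Deriving neural scaling laws from the statistics of natural language. arXiv:2602.07488, 2026.

[7] Y. Ren, Y. Dandi, F. Krzakala, J. Lee. Provable learning of Random Hierarchy Models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.

[8] J. Parley, F. Cagnetta, M. Wyart. Deep networks learn to parse uniform-depth context-free languages from local statistics. arXiv:2602.06065, 2026.

[9] J. Gaitonde, F. Koehler, E. Mossel, J. Shin, A. Sly. A hierarchical language model with predictable scaling laws and provable benefits of reasoning. arXiv:2605.13687, 2026.

[10] D. Haussler, M. Kearns, R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning* 14, 1994.

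[11] J. Niles-Weed, I. Zadik. It was "all" for "nothing": sharp phase transitions for noiseless discrete channels. *COLT*, 2021.

[12] C. Méasson, A. Montanari, R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inf. Theory* 54, 2008.

[13] J. Banks, C. Moore, J. Neeman, P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.

[14] S. Kudekar, S. Kumar, M. Mondelli, H. Pfister, E. Şaşoğlu, R. Urbanke. Reed–Muller codes achieve capacity on erasure channels. *IEEE Trans. Inf. Theory* 63, 2017.

[15] Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.

[16] A. Clark, R. Eyraud. Polynomial identification in the limit of substitutable context-free languages. *JMLR* 8, 2007.

[17] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

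## Appendix A. Computation of the plateaus

**Replacing tokens by symbols.** Given $g_{\le k}$, the tokens outside the window of $W_k$ determine $\mathcal O_k$. Given $g_{\le k}$ and $\mathcal O_k$, they are independent of the window, of $X_d$ and of everything above level $k$. For information about these variables we may therefore replace

$$(\mathcal O_0,g_{\le k})\quad\text{by}\quad(\mathcal O_k,W_k). \tag{2}$$

**Lineages.** Call $(h_L,z_{L-1},h_{L-1},\dots,z_0,h_0)$ the *spine*. Given the spine, the maps $g_i$ are independent, and each is uniform subject to $g_i(z_{i-1},h_{i-1})=h_i$.

The *lineage* of a token $y$ is defined by $y_0=y$ and $y_i=g_i(z_{i-1},y_{i-1})$. It dies when it reaches $\bot$. Thus $Q_k$ counts the lineages alive at level $k$. A living lineage that differs from the spine at level $i-1$ has three possible fates at level $i$:

- it stays alive and separate, with probability $\lambda$;
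- it joins the spine for good, with probability $(m-1)/(v^s-1)$;
- it dies, with probability at least $1-f$.

**Proof of Lemma 2.** The pair $(W_k,X_d)$ depends on $(Z,Z')$ only through $h_k$. Hence $I(X_d;Z\mid Z',W_k)\le I(h_k;Z\mid Z',W_k)$.

Let $E$ be the event that two lineages are alive and distinct at level $k$. It is determined by $W_k$, and a union bound gives $\mathbb P(E)\le\theta_k$. Outside $E$, the symbol $h_k$ is a function of $W_k$.

Relabelling the level-$k$ symbols shows that $\mathbb P(E\mid h_k)$ is constant. So conditioning on $E$ preserves both the law of $(h_k,Z,Z')$ and the Markov chain $(Z,Z')\to h_k\to W_k$. Therefore

$$I(h_k;Z\mid Z',W_k)=\mathbb P(E)\,I(h_k;Z\mid Z',W_k,E)\le\theta_k\,I(h_k,W_k;Z\mid Z',E)=\theta_k\,I(h_k;Z\mid Z').\qquad∎$$

**Proof of Proposition 1.** The symbol $h_k$ is uniform and independent of $g_{\le k}$. Given $g_{\le k}$, the last $s^k$ tokens are thus uniform among the strings that parse. This gives $\mathcal E_k=\mathbb E\log Q_k$.

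For the law of $Q_k$, put $S_k=[v]$ and $S_{i-1}=\{y:g_i(z_{i-1},y)\in S_i\}$, so that $Q_k=|S_0|$. Condition on the spine and on $g_{>i}$. Then $g_i^{-1}(S_i)$ consists of $(z_{i-1},h_{i-1})$ and a uniformly random set of $m|S_i|-1$ other tuples. This is the stated transition.

For the upper bound on the step, note that $(z_k,h_k)$ is uniform on $R_{k+1}$ given $g_{k+1}$. Hence $H(h_k\mid z_k,g_{k+1})\ge\log n-(s-1)\log v=\log v-b$. The tokens below $z_k$ add nothing to $z_k$, so Lemma 2 gives

$$\mathcal E_k-\mathcal E_{k+1}=I(X_d;z_k,g_{k+1}\mid W_k)\le b\,\theta_k.$$

For the lower bound, let $\Delta=Q_k-Q_{k+1}$ count the lineages that die at level $k+1$. Then $\mathbb E\Delta\ge(v-1)\lambda^k(1-f)$.

Condition on the spine and on one such lineage. At each level up to $k$, a third lineage that is separate from both stays alive and separate with probability $m(v-2)/(v^s-2)\le\lambda$. It joins one of them with probability at most $C/v$. So it is alive at level $k$ with probability at most $\lambda^k+C/v$. It follows that $\mathbb E[\Delta Q_k]\le(C+v\lambda^k)\,\mathbb E\Delta$. By Cauchy–Schwarz,

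$$\mathcal E_k-\mathcal E_{k+1}\ge\mathbb E\frac{\Delta}{Q_k}\ge\frac{(\mathbb E\Delta)^2}{\mathbb E[\Delta Q_k]}\ge c\,\theta_k.\qquad∎$$

## Appendix B. Statistics of rules and symbols

Set $\xi=v^{-1/6}$. Call an event *negligible* if its probability is at most $e^{-cv^{1/3}}$. A union of polynomially many such events is negligible. Since $\theta_\ell\ge\lambda^L\ge e^{-Cv^{1/4}}$, negligible probabilities are much smaller than every step. We use the inequalities of Hoeffding and Bernstein, which remain valid for sampling without replacement [17, Theorem 4].

For $R\subset[v]^s$, the *section* $R^{i,\mu}\subset[v]^{s-1}$ is obtained by fixing the $i$-th entry to $\mu$. Call $R$ *regular* if, for all $i$ and all $\mu\ne\mu'$:

- the density of $R^{i,\mu}$ is within $\xi$ of $f$;
- the density of $R^{i,\mu}\cap R^{i,\mu'}$ is within $\xi$ of $f^2$.

**Lemma 6.** *Outside a negligible event, every $R_k$ is regular.*

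*Proof.* The size of a section is hypergeometric. Its density is within $\xi/4$ of $f$, except with probability $2e^{-c\xi^2v^{s-1}}$. Given that section, the rest of $R_k$ is a uniform subset of the remaining tuples, of density $f+O(1/v)$. So the size of an intersection is hypergeometric too, and Hoeffding's inequality applies again. Take a union bound. ∎

**Lemma 7.** *Let $S$ be a fixed set of level-$k$ nodes, and let $u_k=(N_k+n)/v$. Outside a negligible event, every symbol occurs in $S$ a number of times within $s\xi u_k$ of $|S|/v$.*

*Proof.* We descend from the roots, where the counts are binomial and Bernstein's inequality suffices, since $u_L\ge m\ge f_0v$.

Suppose the conclusion holds for the set of all level-$(k+1)$ nodes. Then no symbol occurs there more than $2u_{k+1}$ times. The number of nodes that use a given rule $(\mu,j)$ is binomial with mean at most $2u_{k+1}/m$. By Chernoff's bound, it exceeds $w=v^{1/3}u_{k+1}/m\ge v^{1/3}$ with probability at most $2^{-w}$.

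Condition on the pairs $(\mu,j)$ used by these nodes, which are independent of $r_{k+1}$, and assume that none is used more than $w$ times. Let $S_i$ be the set of $i$-th children in $S$. Weight each rule by the number of nodes of $S_i$ whose parent uses it, and add $v^s-n$ zero weights.

The count of a given symbol in $S_i$ is then a sum of $v^{s-1}$ weights drawn without replacement. The weights lie in $[0,w]$, and the sum has mean $|S_i|/v\le u_{k+1}$. By Bernstein's inequality, a deviation of $\xi u_{k+1}$ has probability at most

$$2\exp\big(-\xi^2u_{k+1}/(4w)\big)=2\exp\big(-m/(4v^{2/3})\big).$$

Sum the deviations over $i$ and use $u_{k+1}\le u_k$. The failure probabilities add over at most $L$ levels. ∎

## Appendix C. Learning one level from the level above

Let $g$ be the parent map of one level, and let $R$ be the rule set of the level above. Take a list of symbols that is independent of the rules of both levels. Expand each symbol twice, independently, to get a *block* $a=(a_1,\dots,a_s)\in([v]^s)^s$. Let $\mathcal B$ be the list of blocks.

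Assume that, outside a negligible event, every symbol occurs at least $K$ times in the list. Put $M=vK$ and $\delta=(\log\log v/\log v)^{1/2}$.

**Lemma 8.** *(a) If $M\ge(1-\delta)N_*$, then $H(g\mid\mathcal B)\le C\delta\,n\log v$.*

*(b) There is a constant $C_0$ such that, if $M\ge C_0N_*$, then $H([g]\mid\mathcal B)\le e^{-cM/n}+e^{-cv^{1/3}}$.*

A *candidate* is a pair $(g',R')$ of a parent map and an $n$-subset of $[v]^s$. It *accepts* the set of blocks

$$\mathcal A'=\{a:(g'(a_1),\dots,g'(a_s))\in R'\},$$

which has size $nm^s$. There are at most $e^{Cn\log v}$ candidates. The true pair accepts every observed block. So we can bound entropies by the expected logarithm of the number of candidates that do the same. An event of probability $p$ contributes at most $Cpn\log v$.

We may thus fix the rules and the list, assume that $R$ is regular, and retain exactly $K$ blocks $B_t$ for each symbol. Let $\mathcal A$ be the set accepted by $(g,R)$, and let $\pi$ be uniform on $\mathcal A$. The retained blocks are independent, and their laws average to $\pi$. By the inequality of arithmetic and geometric means, every $\phi\ge0$ satisfies

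$$\mathbb E\prod_{t=1}^M\phi(B_t)\le(\mathbb E_\pi\phi)^M. \tag{3}$$

### C.1 Proof of (a)

Decrease $K$ so that $(1-\delta)N_*\le M\le N_*$. The set $\Omega=g^{-1}([v])$ has entropy at most $Cn$, so we may reveal it and consider only candidates with this support. Let $U$ be uniform on $\Omega^s$. Then $U(\mathcal A')=f$ and $\pi=U(\,\cdot\mid\mathcal A)$.

**Skeletons.** Let $\eta=1/\lceil\log v\rceil$. For a given candidate, call $x\in\Omega$ *heavy* if more than $\eta m$ tuples have the same values of $g$ and $g'$ as $x$. Call it *light* otherwise. Let $yn$ be the number of light tuples.

The *skeleton* of the candidate consists of $R'$, the set of light tuples, and the values of $g'$ on the heavy tuples. On the heavy tuples of one class of $g$, the map $g'$ takes at most $1/\eta$ values. So the number of skeletons is at most

$$2^{v^s}\,v^{v/\eta}\,(1+1/\eta)^n\le e^{Cn\log\log v}.$$

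A skeleton belongs to at most $v^{yn}$ candidates.

Let $T\subset\Omega^s$ be the set of blocks with a light entry, and let $E=\Omega^s\setminus(T\cup\mathcal A')$. Both sets depend only on the skeleton. Let $\mathcal G$ be the event that, for every skeleton, the empirical frequencies of $T$ and $E$ are within $C\delta$ of $\pi(T)$ and $\pi(E)$. Since $M\delta^2\ge cn\log\log v$, Hoeffding's inequality gives $\mathbb P(\mathcal G)\ge1-e^{-n}$ for large $C$.

**Light tuples carry no signal.** We claim that every candidate satisfies

$$|\pi(\mathcal A'\cap T)-U(\mathcal A'\cap T)|\le C\delta. \tag{4}$$

Let $T_i$ be the set of blocks whose first light entry is $a_i$. Fix the other entries. Under $U$, their $g$-labels form a uniform element $z$ of $[v]^{s-1}$. The density of $\pi$ with respect to $U$ is $1+\chi_{g(a_i)}(z)$, where $\chi_\mu=f^{-1}\mathbf 1_{R^{i,\mu}}-1$. As a function of $a_i$, the indicator of $\mathcal A'\cap T_i$ is $\mathbf 1\{a_i\text{ light}\}$ times a $\{0,1\}$-valued function of $g'(a_i)$.

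Let $mw_{\nu\mu}$ be the number of light tuples with $g=\mu$ and $g'=\nu$. Then

$$|\pi(\mathcal A'\cap T_i)-U(\mathcal A'\cap T_i)|\le\frac1v\sum_\nu\mathbb E_z\Big|\sum_\mu w_{\nu\mu}\chi_\mu(z)\Big|.$$

We have $w_{\nu\mu}\le\eta$ and $\sum_\mu w_{\nu\mu}\le1$. Regularity gives $\mathbb E\chi_\mu^2\le C$, and $|\mathbb E\chi_\mu\chi_{\mu'}|\le C\xi$ for $\mu\ne\mu'$. By Cauchy–Schwarz, the right-hand side is at most $C\sqrt{\eta+\xi}\le C\delta$. Summing over $i$ proves (4).

**First moment.** Suppose that $\mathcal G$ holds and that a candidate accepts all retained blocks. None of them lies in $E$, so $\pi(E)\le C\delta$. Since $U\ge f\pi$,

$$U(\mathcal A'\cap T)=f-U(\mathcal A'\setminus T)\le f-f\big(1-\pi(T)-\pi(E)\big)\le f\pi(T)+C\delta.$$

By (4), the candidate satisfies the deterministic condition

$$\pi(\mathcal A'\cap T)\le f\pi(T)+C\delta. \tag{5}$$

Now fix any candidate satisfying (5). Put $\phi=\mathbf 1_{T^c}+f^{-1}\mathbf 1_{\mathcal A'\cap T}$, so that $\mathbb E_\pi\phi\le1+C\delta$. Regularity gives $\pi(T)\ge\pi(a_1\text{ is light})\ge y-C\xi$. If $\mathcal G$ holds and the candidate accepts all retained blocks, then $\prod_t\phi(B_t)\ge e^{bM(y-C\delta)}$. By (3) and Markov's inequality, this has probability at most

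$$\exp(-yn\log v+C\delta n\log v).$$

Sum over skeletons and over their $v^{yn}$ completions. The number $Z$ of accepting candidates satisfies $\mathbb E[Z\mathbf 1_{\mathcal G}]\le e^{C\delta n\log v}$. Jensen's inequality gives $\mathbb E[\mathbf 1_{\mathcal G}\log Z]\le C\delta n\log v$, which proves (a). ∎

### C.2 Proof of (b)

For a candidate, let $\tau=1-\pi(\mathcal A')$. We claim that, after relabelling its symbols,

$$\Delta:=|\{x:g'(x)\ne g(x)\}|+|R\,\triangle\,R'|\le Cn\tau. \tag{6}$$

For $x\in[v]^s$, let $\mathcal A_x,\mathcal A'_x\subset([v]^s)^{s-1}$ be the sets of accepted continuations of $x$. They depend only on $g(x)$ and $g'(x)$ respectively, and are empty when that value is $\bot$. By regularity, there is a constant $c_0>0$ such that $\mathcal A_x\triangle\mathcal A_{x'}$ has density at least $2c_0$ whenever $g(x)\ne g(x')$.

The density of $\mathcal A_x\triangle\mathcal A'_x$ averages to $2f^{s+1}\tau$ over $x$. Mark the tuples for which it is at least $c_0$. Their number $w$ is at most $Cn\tau$. Two unmarked tuples with the same value of $g'$ have the same value of $g$. An unmarked tuple with $g'=\bot$ has $g=\bot$.

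The two maps have supports of equal size. Hence at most $w$ tuples have $g=\bot\ne g'$, and we mark these too.

Consider a class of $g'$ in which more than half the tuples are unmarked. Those tuples lie in a single class of $g$. Distinct such classes of $g'$ give distinct classes of $g$, because all classes have size $m$. Extend this matching to a permutation and relabel the candidate. Now $g'$ differs from $g$ only on marked tuples and on classes that are at least half marked. These contain at most $6w$ tuples.

The set accepted by $(g,R')$ therefore differs from $\mathcal A'$ on a set of density at most $6sw/v^s$. It differs from $\mathcal A$ on a set of density exactly $f^s|R\triangle R'|/v^s$. The triangle inequality gives $|R\triangle R'|\le Cn\tau$, which proves (6).

If $[g']\ne[g]$, then $\Delta\ge1$. There are at most $v^{(s+2)\Delta}$ candidates at distance $\Delta$. By (3), each one that satisfies (6) accepts all retained blocks with probability at most $(1-\tau)^M\le e^{-c\Delta M/n}$. Sum over $\Delta\ge1$. For large $C_0$, the blocks determine $[g]$ except with probability $e^{-cM/n}$. Decreasing $c$ absorbs the factor $Cn\log v$ in the entropy. ∎

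## Appendix D. Upper bound on the loss

Assume $N_\ell\ge(1+\epsilon)N_*$. Choose a constant $j_0\ge1$ with $s^{j_0-1}\ge4C_0$, and let $k=\max\{\ell-j_0,0\}$.

**The first $k$ levels cost almost nothing.** Let $1\le i\le k$. The list $\mathcal O_{i-1}$ contains the blocks below all level-$(i+1)$ nodes but the last. By Lemma 7, we may apply Lemma 8(b) to them with $M\ge s^{\ell-i-1}N_*/2$. This gives

$$H([g_i]\mid\mathcal O_{i-1})\le v^{-cs^{\ell-i}}+e^{-cv^{1/3}}.$$

Given $[g_i]$, $g_{<i}$ and all tokens, the labelling of the classes is uniform. By (2) and Lemma 2,

$$I(X_d;g_i\mid\mathcal O_0,g_{<i})=I(X_d;[g_i]\mid\mathcal O_{i-1},W_{i-1})\le\theta_{i-1}\,H([g_i]\mid\mathcal O_{i-1}).$$

Sum over $i$ and use $\theta_{i-1}\le\lambda^{-(\ell-i+1)}\theta_\ell$. We obtain

$$\mathcal L^*-H(X_d\mid\mathcal O_k,W_k)\le\theta_\ell\sum_{j\ge1}\lambda^{-j-1}v^{-cs^j}+Le^{-cv^{1/3}}\le v^{-c}\,\theta_\ell. \tag{7}$$

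**The remaining levels are almost determined.** Let $N=N_\ell$, and let $V_t$ be the string of level-$k$ symbols below the $t$-th level-$\ell$ node. Put

$$\Gamma=(g_{k+1},\dots,g_{\ell-1},R_\ell),\qquad t_0=\lceil N/(1+\epsilon)\rceil.$$

Let $k<i<\ell$. The strings $V_{\le t_0}$ and the maps $g_{k+1},\dots,g_{i-1}$ determine the blocks below a fixed set of at least $\max\{N_*,N_{i+1}/2\}$ level-$(i+1)$ nodes. By Lemma 7, Lemma 8(a) applies to these blocks. Since $H(R_\ell)\le Cn$, the chain rule gives

$$\sum_{t>t_0}I(V_t;\Gamma\mid V_{<t})\le H(\Gamma\mid V_{\le t_0})\le C\delta n\log v.$$

The sum has at least $\epsilon N_*/2$ terms, so one of them is at most $C\delta/\epsilon$.

**Transfer to the test position.** We may permute the trees. We may also apply one permutation of the child positions to all nodes of a level above $\ell$. These operations preserve the joint law of $(\Gamma,V_1,\dots,V_N)$, and they act transitively on the level-$\ell$ nodes. So there is a fixed set $S\subset[N-1]$ with

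$$I(V_N;\Gamma\mid V_S)\le C\delta/\epsilon.$$

Write $V_N=(V_N^-,h_k)$. By Lemma 2,

$$\begin{aligned}H(X_d\mid\mathcal O_k,W_k)&\le H(X_d\mid V_S,V_N^-,W_k)\\&\le H(X_d\mid\Gamma,V_N^-,W_k)+\theta_k\,I(V_N;\Gamma\mid V_S).\end{aligned}$$

The variables $\Gamma,V_N^-,W_k$ determine the $Q_\ell$ compatible tokens, so the first term is at most $\mathcal E_\ell$. Since $\theta_k\le C\theta_\ell$, combining this with (7) proves Theorem 3(a).

Finally, take $\ell=1$, $k=0$ and $t_0=0$, and use only $H(R_1)\le Cn$. The same argument gives $\mathcal L^*\le\mathcal E_1+Cn/N_1$. ∎

## Appendix E. Lower bound on the loss

Assume $N_{\ell+1}\le(1-\epsilon)N_*$. Let $Y^k$ list the tuples of children of all level-$k$ nodes. Split it into the last tuple $Y^k_+$ and the rest $Y^k_-$. Define two entropy deficits,

$$\Psi_k=N_k\log n-H(Y^k\mid R_k),\qquad\psi_k=\log n-H(Y^k_+\mid Y^k_-,R_k).$$

### E.1 Reduction to one tuple

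Reveal $g_{<\ell}$ and $R_\ell$ to the learner. Given $z_{\ell-1}$, $R_\ell$ and $W_{\ell-1}$, the last token is uniform among the $Q_\ell$ compatible ones. Also $\mathcal O_{\ell-1}=(Y^\ell_-,z_{\ell-1})$. So (2) and Lemma 2 give

$$\begin{aligned}\mathcal E_\ell-\mathcal L^*&\le I(X_d;Y^\ell_-\mid z_{\ell-1},R_\ell,W_{\ell-1})\\&\le\theta_{\ell-1}\,I(Y^\ell_+;Y^\ell_-\mid R_\ell)\le C\theta_\ell\,\psi_\ell.\end{aligned} \tag{8}$$

It remains to bound $\psi_\ell$. Let $k_1$ be the least level $k\ge\ell$ such that $N_k\le n/\log^2v$ or $k=L$. Then $k_1-\ell\le C\log\log v$. We descend from $k_1$ to $\ell$.

### E.2 The starting level

We claim that

$$\Psi_{k_1}\le Cn,\qquad\psi_{k_1}\le C/\log v. \tag{9}$$

If $k_1=L$, the tuples are independent and uniform on $R_L$, and both deficits vanish. So let $k=k_1<L$.

Given all the rules, $Y^k$ has entropy $N_L\log v+\sum_{i\ge k}N_i\log m$. Since $N_k-N_L=(s-1)\sum_{i>k}N_i$, this yields $\Psi_k\le b\sum_{i>k}N_i\le Cn$.

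Next consider two distinct level-$k$ nodes. If they occupy different child positions, their symbols agree with probability $1/v$. Otherwise their parents are distinct, and use the same rule with probability at most $1/m$. With different rules, the symbols agree with probability at most $1/v$. So the two nodes produce the same tuple with probability at most $(1/v+1/m)/m\le C/n$.

Hence $Y^k_+$ repeats another tuple with probability at most $CN_k/n$. Given $R_k$, the law of $Y^k$ is invariant under permutations of $R_k$, so all unseen tuples are equally likely. Thus

$$H(Y^k_+\mid Y^k_-,R_k)\ge(1-CN_k/n)\log(n-N_k),$$

which proves (9).

### E.3 Descent of the total deficit

Let $\ell\le k<k_1$, $N=N_{k+1}$ and $\bar N=\lceil N_*\rceil$. Group $Y^k$ into blocks $B=(B_1,\dots,B_N)$ in $R_k^s$. Add $\bar N-N\ge\epsilon N_*$ *fresh* blocks $F_1,F_2,\dots$, generated by the same rules from independent uniform level-$(k+1)$ symbols.

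For a list of $j$ blocks, let $\mathrm{def}=js\log n-H(\text{list}\mid R_k)$. Adding blocks cannot decrease this quantity.

Given $g_k$ and $R_{k+1}$, the blocks encode $Y^{k+1}$, the fresh tuples of $R_{k+1}$, and $s\bar N$ independent choices among $m$ rules. Hence

$$H(B,F\mid g_k,R_{k+1})=\bar N\log n-\Psi_{k+1}+s\bar N\log m.$$

By Lemma 7, and by Bernstein's inequality for the fresh symbols, Lemma 8(a) applies to $(B,F)$. We also have $H(g_k\mid R_k)=\log(n!/m!^v)\ge n\log v-v\log(n+1)$. Therefore

$$I(B,F;g_k,R_{k+1}\mid R_k)\ge(1-C\delta)\,n\log v.$$

The sum of the last two left-hand sides is $H(B,F\mid R_k)$. Using $(s-1)\log n-s\log m=b$ and $\bar Nb\le n\log v+b$, we get

$$\Psi_k\le\mathrm{def}(B,F)\le\Psi_{k+1}+C\delta n\log v.$$

Together with (9), this shows that at every level under consideration

$$\mathrm{def}(B,F)\le C\delta\,n\log v\,\log\log v. \tag{10}$$

### E.4 Descent of the deficit of the last tuple

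Put $B_-=(B_1,\dots,B_{N-1})$. Let $p$ and $p_0$ be the conditional laws of $B_N$ and of $F_1$ given $(B_-,R_k)$. Let $u$ be uniform on $R_k^s$. We use three facts.

First, a fresh block is close to uniform. The chain rule and the exchangeability of the fresh blocks give $\mathrm{def}(B_-,F)\ge(\bar N-N)\,\mathbb E\,\mathrm{KL}(p_0\|u)$. By (10),

$$\mathbb E\,\mathrm{KL}(p_0\|u)\le C\delta\log\log v/\epsilon.$$

Second, $B_N$ is close to a fresh block. The law of $(R_{k+1},Y^{k+1}_-,Y^{k+1}_+)$ has relative entropy $\psi_{k+1}$ with respect to the law in which $Y^{k+1}_+$ is redrawn uniformly from $R_{k+1}$. Drawing $r_k$ and expanding the tuples is the same channel in both cases. By data processing,

$$\mathbb E\,\mathrm{KL}(p\|p_0)\le\psi_{k+1}.$$

Third, the ratio $q=p_0/u$ is at most $1/f$, because $p_0$ is a mixture of uniform laws on sets of density $f$.

For $t>0$, apply the Donsker–Varadhan inequality $\mathbb E_p\phi\le\mathrm{KL}(p\|p_0)+\log\mathbb E_{p_0}e^{\phi}$ to $\phi=t\log q$. It gives

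$$\mathrm{KL}(p\|u)=\mathrm{KL}(p\|p_0)+\mathbb E_p\log q\le(1+1/t)\,\mathrm{KL}(p\|p_0)+t^{-1}\log\mathbb E_uq^{t+1}.$$

Comparing second derivatives on $(0,1/f]$ shows that

$$q^{t+1}\le1+(t+1)(q-1)+t(t+1)f^{-t}(q\log q-q+1).$$

Hence $\log\mathbb E_uq^{t+1}\le t(t+1)f^{-t}\,\mathrm{KL}(p_0\|u)$. The chain rule also gives $\psi_k\le\mathbb E\,\mathrm{KL}(p\|u)$. Altogether,

$$\psi_k\le(1+1/t)\,\psi_{k+1}+C(t+1)f^{-t}\,\delta\log\log v/\epsilon.$$

Choose $t=\log\log v/(8b)$. Then $f^{-t}=(\log v)^{1/8}$ and $(1+1/t)^{k_1-\ell}\le C$. Iterating from (9),

$$\psi_\ell\le\frac{C}{\log v}+\frac{C(\log\log v)^3(\log v)^{1/8}\,\delta}{\epsilon}\le\frac{C}{\epsilon(\log v)^{1/3}}.$$

Substituting into (8) proves Theorem 3(b). ∎

## Appendix F. The polynomial-time learner

The learner uses the tokens below all level-$\ell$ nodes except the last. For $i=1,\dots,\ell-1$ in turn, it does the following with the level-$(i-1)$ symbols decoded so far.

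1. It lists the distinct blocks below the level-$(i+1)$ nodes.
2. It groups the first entries of these blocks by their sets of observed continuations.
3. It names the groups and uses them to decode level $i$.

It then records the tuples seen below the level-$\ell$ nodes. It predicts uniformly among the tokens that are compatible with the window under this grammar, mixed with weight $\omega=\lambda^L/v$ with the uniform law on $[v]$. If the procedure breaks down, it predicts uniformly on $[v]$. The running time is polynomial in $D$ and $v$.

Suppose that all rule sets are regular and that, at each of these levels, all $nm^s$ grammatical blocks are observed. The sections of $R_{i+1}$ are then nonempty and distinct, so the groups are exactly the classes of $g_i$. The learner recovers $g_{<\ell}$ and $R_\ell$ up to relabelling. Its loss is at most $\log Q_\ell+2\omega$.

By Lemma 7, outside a negligible event each symbol occurs at least $N_\ell/(4v)$ times at each level used. A given block arises from its ancestor symbol with probability $m^{-s-1}$. With Lemma 6, the failure probability is thus at most

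$$Lnm^s\exp\big(-N_\ell/(4vm^{s+1})\big)+e^{-cv^{1/3}}\le2\omega^2$$

when $C_1$ is large. On failure the loss is at most $\log(v/\omega)$. So the expected loss is at most $\mathcal E_\ell+3\omega\le\mathcal E_\ell+3\theta_\ell/v$.

For the last assertion of Proposition 5, take $\ell=\lfloor\log_s(D/\widetilde N)\rfloor$. Proposition 1 gives $\mathcal E_\ell-\mathcal E_L\le Cv\lambda^\ell\le Cv(D/\widetilde N)^{-\gamma}$. ∎
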